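# The Cost of Strong Absorption in the Generalized Condensed Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many prototypes the generalized condensed nearest neighbor (GCNN) rule needs in the worst case. Let the data lie in a ball of radius $R$ in a normed space of dimension $d\ge2$, let different classes be at least $\delta\le R/2$ apart, and let the absorption parameter satisfy $0<\rho<1$. The worst-case number is then $(R/\delta)^d(1-\rho)^{-(d-1)}$, up to factors depending only on $d$. This improves the bound of Chou, Kuo, and Chang, and our lower bound holds even for optimally placed prototypes that need not be samples. In Euclidean space, a different absorption test guarantees the same tolerance to perturbations and reduces the exponent of $1/(1-\rho)$ to $(d-1)/2$, in every order of selection. This exponent is also optimal. Finally, on bounded, separated distributions, GCNN with random selection has the minimax order of error for every $\rho$, so its additional prototypes do not change the worst-case order of accuracy.

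## 1. Introduction

A prototype method replaces a training set with a smaller labeled set and classifies by the nearest member of that set. Instance-based methods, beginning with the condensed nearest neighbor (CNN) rule (Hart [1]), choose their prototypes among the samples. Clustering-based methods may place them anywhere. GCNN (Chou et al. [2]; see also Chang et al. [3]) belongs to the first type. It adds prototypes until every sample is *strongly absorbed*: its own class of prototypes must be nearer than any other by more than a fraction $\rho$ of the distance between the classes.

Take that distance as the unit, let the data lie in a ball of radius $R$ in $\mathbb R^d$, and put $\varepsilon=1-\rho$. Chou et al. bound the number of prototypes by $(2R+1)^d\varepsilon^{-d}$. Their main experiments use $\varepsilon=0.01$, so the exponent of $\varepsilon$ matters.

In this paper, we establish four results for $d\ge2$. First, the exponent for GCNN can be lowered from $d$ to $d-1$ in every norm. Second, in Euclidean space, a variant that we call the bisector CNN (BCNN) rule has exponent $(d-1)/2$. Like GCNN, it *protects* every sample, meaning that it classifies the whole ball of radius $\rho/2$ around the sample correctly. Third, a single dataset shows that neither exponent can be lowered by any instance-based or clustering-based method (Table 1). Fourth, the consistency theorem of [2] holds with an optimal rate that does not involve $\rho$. An example in high dimension shows that GCNN can nevertheless be much less accurate than CNN.

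**Table 1.** Worst-case numbers of prototypes, for $d\ge2$, $R\ge2$, and $0<\rho<1$.

| Requirement | Upper bound, any order of selection | Lower bound, any prototypes |
|---|---|---|
| Strong absorption, any norm | $17d\,(2R+1)^d\,\varepsilon^{-(d-1)}$ (GCNN) | $d\,(R/24)^d\,\varepsilon^{-(d-1)}$ |
| Protection, Euclidean norm | $12\,(6R+3)^d\,\varepsilon^{-(d-1)/2}$ (BCNN) | $(R/12)^d\,\varepsilon^{-(d-1)/2}$ |

Among later condensing methods, the nets of Gottlieb et al. [4], taken at scale $\varepsilon$, give strong absorption with exponent $d$. The closest result is due to Flores-Velazco and Mount [5]. Their $\alpha$-selective subsets, with $1+\alpha=1/\varepsilon$, are strongly absorbing, and have size $O(\kappa\,\varepsilon^{-(d-1)}\log 4R)$ in Euclidean space of fixed dimension. Here $\kappa$ counts the samples that serve as a nearest sample of a different label, and it is not bounded in terms of $R$. In these parameters, we obtain $O(\kappa(\varepsilon^{-(d-1)}+\log 4R))$ for GCNN in any norm, and $O(\kappa(\varepsilon^{-(d-1)/2}+\log 4R))$ for BCNN.

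The two requirements in Table 1 correspond to the hypothesis margin and the sample margin of Crammer et al. [6]. The test used by BCNN is a known robustness certificate (Wang et al. [7], Voráček and Hein [8]). Square-root savings are familiar from convex approximation (Dudley [9]), and Khoury and Hadfield-Menell [10] observed one for nearest neighbors on two parallel planes. Indeed, the existence of *some* protecting subset with exponent $(d-1)/2$ can be derived from the representative sets of Arya et al. [11]. What we add is that the plain absorption loop attains this exponent however it chooses its prototypes, and that no placement of prototypes does better.

Section 2 defines the two algorithms. Section 3 bounds their numbers of prototypes, and Section 4 gives the matching lower bounds. Section 5 treats the error rate, and Section 6 concludes.

## 2. The GCNN and BCNN Algorithms

Let $X_n$ consist of $n$ labeled samples in $\mathbb R^d$, $d\ge2$, with at least two labels. The norm is arbitrary, except that **BCNN is always Euclidean**. Following [2], we call two points *homogeneous* if their labels agree and *heterogeneous* if they differ. Let $\delta_n>0$ be the least distance between heterogeneous samples, and let $R_n$ be the least radius of a ball containing $X_n$. Fix $\rho\in[0,1)$ and put $\varepsilon=1-\rho$.

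A prototype set is a nonempty finite set of points carrying labels of the data. A sample $x$ is *strongly absorbed* if, for every heterogeneous prototype $q$, some homogeneous prototype $p$ satisfies

$$\|x-q\|-\|x-p\|>\rho\delta_n. \tag{1}$$

This is equivalent to the criterion of [2]. We say that $x$ is *bisector-absorbed* if the same holds with (1) replaced by

$$\|x-q\|^2-\|x-p\|^2>\rho\delta_n\|p-q\|. \tag{2}$$

Finally, $x$ is *protected* if, whenever $\|z-x\|\le\rho\delta_n/2$, all nearest prototypes of $z$ have the label of $x$.

Both algorithms take the following steps, GCNN with (1) and BCNN with (2).

- **S1** Make one sample of each label a prototype.
- **S2** Stop if every sample is absorbed.
- **S3** For each label that has unabsorbed samples, make one of them a prototype. Return to S2.

Each execution of S1 or S3 is a *round*. In [2] the choices are random. Until Section 5, we allow arbitrary choices. A prototype passes either test with $p=x$, so both algorithms terminate.

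**Lemma 1.** *A strongly absorbed sample is protected. In Euclidean space, (1) implies (2), and a bisector-absorbed sample is protected.*

*Proof.* Moving $x$ by at most $\rho\delta_n/2$ changes the left side of (1) by at most $\rho\delta_n$. The left side therefore stays positive, and $q$ cannot become a nearest prototype. Multiplying (1) by $\|x-q\|+\|x-p\|\ge\|p-q\|$ gives (2). The left side of (2) is affine in $x$, with gradient of length $2\|p-q\|$, so it also stays positive under such a move. ∎

## 3. Convergence of GCNN and BCNN

We rescale so that $\delta_n=1$, write $R$ for the ratio $R_n/\delta_n$, and give the unit ball volume 1. By comparing volumes, a ball of radius $r$ contains at most $(2r/s+1)^d$ points with mutual distances at least $s$.

For each sample $x$, fix a nearest heterogeneous sample, called its *nearest enemy*, and let $D(x)$ be the distance to it. Let $\kappa$ be the number of distinct nearest enemies.

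List the prototypes of a run as $p_1,p_2,\dots$ in order of selection. We attach to each $p_i$ a heterogeneous sample $q_i$, its *witness*. For GCNN, and for the prototypes chosen in S1, the witness is the nearest enemy. For a BCNN prototype chosen in S3, it is a heterogeneous prototype for which (2) failed, at $x=p_i$, with every earlier homogeneous prototype $p$. Define the *slack*

$$\tau_i=\|p_i-q_i\|-\rho .$$

For both algorithms,

$$\tau_i\ge D(p_i)-\rho\ge\varepsilon,\qquad \|p_i-p_j\|\ge\tau_i\ \text{ for every earlier homogeneous }p_j. \tag{3}$$

For GCNN, the last inequality holds because (1) failed against a heterogeneous prototype, which is at least as far from $p_i$ as $q_i$ is. For BCNN, it holds because (1) implies (2).

Call $p_i$ *tight* if $\tau_i<1/2$, and *loose* otherwise. Let $G_y$ be the union of the open balls of radius $1/2$ around the tight prototypes of label $y$. These sets are disjoint for different labels. Let $V$ be their total volume.

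**Lemma 2.** *For both algorithms, $V\le\min\{(R+\frac12)^d,\ 2^d\kappa\}$, and the number of loose prototypes is at most $\min\{(4R+1)^d,\ 13^d\kappa\log_2 4R\}$.*

*Proof.* All the sets $G_y$ lie in one ball of radius $R+\frac12$. A tight prototype has $D(p_i)<3/2$, so these sets are also covered by the balls of radius 2 around the nearest enemies.

By (3), loose prototypes are at least $1/2$ apart, which gives the bound $(4R+1)^d$. A loose prototype also satisfies $D(p_i)\le\rho+\tau_i\le3\tau_i$. Hence every earlier prototype, of any label, is at least $D(p_i)/3$ away from it. Group the loose prototypes by their nearest enemy and by the integer $k$ with $2^k\le D(p_i)<2^{k+1}$. Each group is $2^k/3$-separated and lies in a ball of radius $2^{k+1}$, so it has at most $13^d$ members. Since $1\le D(p_i)\le2R$, there are at most $\kappa\log_24R$ groups. ∎

Tight GCNN prototypes can be close together, but only within a thin shell around the other classes. We bound the volume of this shell by a radial comparison of the kind used for parallel sets by Kneser [12].

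**Lemma 3.** *GCNN selects at most $16d\,2^d\,V\varepsilon^{-(d-1)}$ tight prototypes.*

*Proof.* Fix $\tau=2^k\varepsilon<1/2$, where $k\ge0$ is an integer, and consider the tight prototypes with $\tau\le\tau_i<2\tau$. By (3), the open balls of radius $\tau/2$ around them are disjoint. Let $W_y$ be the union of the balls of label $y$, and let $Q$ be the set of samples with other labels. Since $D(p_i)=\rho+\tau_i$, every $z\in W_y$ satisfies

$$\tfrac12\le\rho+\tfrac12\tau<\operatorname{dist}(z,Q)<\rho+\tfrac52\tau. \tag{4}$$

Assign each point of space to its nearest member of $Q$, breaking ties by a fixed ordering of $Q$. Let $C_q$ be the set assigned to $q$. If $z\in C_q$, the whole segment from $z$ to $q$ lies in $C_q$: along it, the distance to $q$ decreases at unit speed, and no other distance decreases faster.

Take a ray from $q$ that meets $W_y\cap C_q$. Let $J$ be the set of distances from $q$ at which it does so, and put $t=\sup J$. By (4), $J$ lies in an interval of length $2\tau$. Moving a point of $W_y\cap C_q$ toward $q$ by at most $1/4$ leaves it in $G_y\cap C_q$, because $\tau/2+1/4<1/2$. Thus the part of the ray at distances in $(t-\frac14,t)$ lies in $G_y\cap C_q$. Moreover,

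$$\int_J r^{d-1}\,dr\le2\tau t^{d-1},\qquad \int_{t-1/4}^{t}r^{d-1}\,dr=\frac{t^d-(t-\frac14)^d}{d}\ge\frac{t^{d-1}}{4d}.$$

Integrating in polar coordinates around $q$ and summing over $q\in Q$, we obtain $\operatorname{vol}W_y\le8d\tau\operatorname{vol}G_y$. The number of prototypes under consideration is therefore at most $8d\tau V(2/\tau)^d$. The lemma follows by summing over $k$, since $\sum_{k\ge0}2^{-k(d-1)}\le2$. ∎

For BCNN, we replace the small balls by long ellipsoids of width about $\sqrt{\tau_i}$. These may overlap, but overlap forces the slacks to be geometrically large.

**Lemma 4.** *BCNN selects at most $11\cdot6^d\,V\varepsilon^{-(d-1)/2}$ tight prototypes.*

*Proof.* Put $\ell=\rho/3$. For a tight prototype $p_i$, let $w=\|p_i-q_i\|=\rho+\tau_i$, let $u=(q_i-p_i)/w$, and define $c_i=p_i+\ell u$.

*Step 1: an empty ball around $c_i$.* Let $p_j$ be an earlier homogeneous prototype, and put $v=p_j-p_i$. The failure of (2) and the arithmetic-geometric mean inequality give

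$$w^2-\|v\|^2\le\rho\|v-wu\|\le\rho\,\frac{\|v-wu\|^2+w^2}{2w}\le\rho w-\rho\langle v,u\rangle+\tfrac12\|v\|^2 .$$

Hence $\|v\|^2-2\ell\langle v,u\rangle\ge\frac23w\tau_i$. Adding $\ell^2$, we get $\|p_j-c_i\|^2\ge\ell^2+2\ell\tau_i+\frac23\tau_i^2$, and so

$$\|p_j-c_i\|\ge\ell+\tfrac45\tau_i. \tag{5}$$

*Step 2: the ellipsoids.* Define

$$E_i=\{z:\ \|z-p_i\|+\|z-c_i\|\le\ell+\tfrac25\tau_i\}.$$

Since $\ell+\frac25\tau_i\ge w/3\ge1/3$, the major semi-axis is at least $1/6$. Each other semi-axis has square

$$\tfrac14\cdot\tfrac25\tau_i\,(2\ell+\tfrac25\tau_i)\ge\tau_i/30.$$

Therefore

$$\operatorname{vol}E_i\ge6^{-d}\tau_i^{(d-1)/2}. \tag{6}$$

Every point of $E_i$ is within $\ell+\tau_i/5<1/2$ of $p_i$. Thus $E_i\subset G_y$, where $y$ is the label of $p_i$.

*Step 3: the overlaps.* Fix a point $z$ in some ellipsoid, and let $i_0>i_1>\cdots$ list the indices of all the ellipsoids that contain it. The corresponding prototypes are homogeneous. For each listed index $i$, put $h_i=\|z-p_i\|$, so that $\|z-c_i\|\le\ell+\frac25\tau_i-h_i$. If $j<i$ are both listed, (5) yields

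$$h_j\ge\|p_j-c_i\|-\|z-c_i\|\ge h_i+\tfrac25\tau_i. \tag{7}$$

On the other hand, $p_{i_0}$ and $q_i$ are heterogeneous samples, and $\|c_i-q_i\|=\rho+\tau_i-\ell$. Hence

$$1\le h_{i_0}+\|z-c_i\|+\|c_i-q_i\|\le h_{i_0}-h_i+\rho+\tfrac75\tau_i. \tag{8}$$

Put $b_i=h_i-h_{i_0}+\varepsilon$. Then $b_{i_0}=\varepsilon$, and (8) says that $b_i\le\frac75\tau_i$. With (7), this gives $b_{i_{k+1}}\ge\frac97b_{i_k}$. Consequently,

$$\tau_{i_k}\ge\tfrac57\left(\tfrac97\right)^k\varepsilon .$$

Since $\varepsilon/\tau_i\le1$ and $d\ge2$,

$$\sum_k\left(\frac{\varepsilon}{\tau_{i_k}}\right)^{(d-1)/2}\le\sum_k\left(\frac{\varepsilon}{\tau_{i_k}}\right)^{1/2}\le\frac{\sqrt{7/5}}{1-\sqrt{7/9}}<11. \tag{9}$$

The number of tight prototypes equals the integral of $\sum_{i:\,z\in E_i}1/\operatorname{vol}E_i$ over $z\in\bigcup_yG_y$. By (6) and (9), the integrand is at most $11\cdot6^d\varepsilon^{-(d-1)/2}$. ∎

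**Theorem 1.** *Let $d\ge2$, $0\le\rho<1$, and $R=R_n/\delta_n$. For any norm, any number of labels, and any choices in S1 and S3, the number of GCNN prototypes is at most*

$$\min\Big\{17d\,(2R+1)^d\varepsilon^{-(d-1)},\ \ \kappa\big[16d\,4^d\varepsilon^{-(d-1)}+13^d\log_24R\big]\Big\}.$$

*Proof.* Lemmas 2 and 3 give the second bound. They also give the first when $\varepsilon\le1/2$, because then $(4R+1)^d\le2(2R+1)^d\varepsilon^{-(d-1)}$ and $16d+2\le17d$. When $\varepsilon>1/2$, we use the fact that all prototypes are at least $\varepsilon$ apart. Their number is then at most $(2R+1)^d\varepsilon^{-d}\le2(2R+1)^d\varepsilon^{-(d-1)}$. ∎

Note that the first bound is $17d(1-\rho)$ times the bound in Lemma 2 of [2].

**Theorem 2.** *Let $d\ge2$, $0\le\rho<1$, and $R=R_n/\delta_n$. In Euclidean space, for any number of labels and any choices in S1 and S3, BCNN protects every sample, and its number of prototypes is at most*

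$$\min\Big\{12\,(6R+3)^d\varepsilon^{-(d-1)/2},\ \ \kappa\big[11\cdot12^d\varepsilon^{-(d-1)/2}+13^d\log_24R\big]\Big\}.$$

*Proof.* Combine Lemmas 1, 2, and 4, using $(4R+1)^d\le(6R+3)^d$. ∎

Each round adds a prototype, so both theorems also bound the number of rounds.

## 4. Lower Bounds

In this section, prototypes may be placed anywhere in $\mathbb R^d$, by any method.

**Theorem 3.** *Let $d\ge2$, $R\ge2$, and $0<\rho<1$. For every norm there is a dataset with two labels, $\delta_n=1$, and $R_n\le R$ that has the following properties.*

*(a) Every prototype set that strongly absorbs all samples has at least $d\,(R/24)^d\varepsilon^{-(d-1)}$ members.*

*(b) If the norm is Euclidean, every prototype set that protects all samples has at least $(R/12)^d\varepsilon^{-(d-1)/2}$ members.*

*Proof.* Choose $\eta>0$ so small that

$$\eta\le\tfrac12\min\{\rho,\varepsilon\}\qquad\text{and}\qquad 1-\frac{\rho^2}{(2-\rho+2\eta)^2}\le4\varepsilon. \tag{10}$$

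This is possible because, at $\eta=0$, the left side of the second inequality equals $4\varepsilon/(1+\varepsilon)^2<4\varepsilon$.

Take a maximal set of *centers* with mutual distances at least 4 in a ball of radius $R-2$. The balls of radius 4 around the centers cover that ball, so the number of centers is at least

$$\max\{1,((R-2)/4)^d\}\ge(R/6)^d.$$

For each center $c$, include the following samples:

- the point $c$, with label 0;
- a finite subset $S_c$ of the sphere of radius 1 around $c$, with label 1;
- a finite subset of the sphere of radius 2 around $c$, with label 0.

Choose each subset so that every point of its sphere is within $\eta$ of it. The triangle inequality gives $\delta_n=1$ and $R_n\le R$.

By Lemma 1, the prototypes protect all samples in both (a) and (b). In particular, both labels occur among them. Since $\eta\le\rho/2$, no point of an outer sphere has a nearest prototype of label 1.

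Suppose that a prototype $q$ of label 1 is nearest to a point $z$ with $\|z-c\|<2$. Then $q$ is nearest to every point of the segment from $z$ to $q$. This segment cannot meet the outer sphere, so $\|q-c\|<2$. The open balls of radius 2 around the centers are disjoint. We may therefore count such prototypes separately for each center, which we take to be $c=0$.

*(a)* Let $p$ be a prototype of label 0 nearest to the origin, and write $p=su$ with $s\ge0$ and $\|u\|=1$. Since the origin is strongly absorbed, every prototype $q$ of label 1 satisfies

$$\|q\|>s+\rho. \tag{11}$$

For $x\in S_c$, let $q(x)$ be a nearest prototype. It has label 1, and strong absorption of $x$ gives

$$\|x-q(x)\|<\|x-p\|-\rho. \tag{12}$$

First choose $x\in S_c$ within $\eta$ of $u$, so that $\|x-p\|\le|s-1|+\eta$. If $s\ge1$, then (11) and (12) imply

$$s+\rho-1<\|x-q(x)\|<s-1+\eta-\rho.$$

This gives $2\rho<\eta$, contrary to (10). Hence $s<1$, and (12) gives $0<1-s+\eta-\rho$, that is, $s<\varepsilon+\eta$.

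Now apply (12) to an arbitrary $x\in S_c$:

$$\|x-q(x)\|<1+s-\rho<2\varepsilon+\eta .$$

Every point of the shell $1\le\|z\|\le1+\varepsilon$ is thus within $3\varepsilon+2\eta\le4\varepsilon$ of some $q(x)$. The shell has volume at least $d\varepsilon$, so there are at least $d\varepsilon/(4\varepsilon)^d$ distinct prototypes $q(x)$. Multiplying by $(R/6)^d$ proves (a).

*(b)* Let $\Sigma$ be the sphere of radius $t=1-\rho/2+\eta$ around the origin. Each point of $\Sigma$ is within $\rho/2$ of $S_c$. Hence $\Sigma$ is covered by the closed Voronoi cells of prototypes of label 1.

Each such cell is convex and misses the ball of radius $\rho/2$ around the origin. It therefore lies in a half-space $\langle z,u\rangle\ge\rho/2$ with $\|u\|=1$. So it meets $\Sigma$ inside a cap of angular radius $\varphi$, where $\cos\varphi=\rho/(2t)$. By (10), $\sin^2\varphi\le4\varepsilon$.

The substitution $\sin\theta=r\sin\varphi$ gives

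$$\int_0^\varphi\sin^{d-2}\theta\,d\theta=\sin^{d-1}\varphi\int_0^1\frac{r^{d-2}\,dr}{\sqrt{1-r^2\sin^2\varphi}}\le\sin^{d-1}\varphi\int_0^{\pi/2}\sin^{d-2}\theta\,d\theta .$$

Thus a cap occupies at most a fraction $\frac12(4\varepsilon)^{(d-1)/2}$ of $\Sigma$, and at least $2^{-d}\varepsilon^{-(d-1)/2}$ cells are needed. Multiplying by $(R/6)^d$ proves (b). ∎

With two labels, a round adds at most two prototypes, so the bounds on the number of rounds also have the correct order. The outer spheres served only to keep the counts for different centers apart. With one center and no outer sphere, both counts remain valid and $\kappa=2$. Hence the exponents of $\varepsilon$ in our bounds involving $\kappa$ are optimal as well.

The saving in Theorem 2 does not extend to all norms. In the $\ell_1$ norm, take the grid $\{0,\varepsilon,\dots,\lfloor1/\varepsilon\rfloor\varepsilon\}^{d-1}$ and color it like a checkerboard. For each white site $a$, include $(a,0)$ with label 0. For each black site $a$, include $(a,\rho)$ with label 1. Then $\delta_n=1$ and $R_n\le d/2$.

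Suppose that the prototypes are samples, and that the sample at $a$ is omitted while the sample at an adjacent site is kept. The latter is then a nearest prototype of $(a,\rho/2)$, so the omitted sample is not protected. Since the grid is connected, a protecting subset must contain all the samples, of which there are at least $\varepsilon^{-(d-1)}$. A similar propagation argument appears in Gottlieb et al. [13].

## 5. Consistency of GCNN

We now draw the samples independently from a distribution, and make the choices in S1 and S3 uniformly at random. If only one label is observed, the algorithm stops after S1. Let $g_n$ be the resulting 1-NN classifier, and let $L(g_n)$ be its probability of error.

Error bounds obtained from sample compression, including those for stable schemes (Hanneke and Kontorovich [14]), grow with the number of prototypes. By Theorem 3, they deteriorate as $\rho\to1$. The next result removes this dependence. It refines the classical leave-one-out argument by counting only those prototypes that are far from all earlier ones.

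**Theorem 4.** *Let $B\subset\mathbb R^d$ be bounded, let $\delta>0$, and let $M$ be the largest number of points in $B$ with mutual distances at least $\delta$. Consider the distributions on $B$ under which heterogeneous samples are almost surely at least $\delta$ apart.*

*(a) For each such distribution and each $\rho\in[0,1)$, GCNN with random selection satisfies*

$$\mathbb E\,L(g_n)\le\frac{M+2}{n+1}.$$

*In Euclidean space, so does BCNN.*

*(b) For any classification rule and any $n$, some such distribution gives expected error at least $\min\{M-1,n\}/(2e(n+1))$.*

*Proof.* (a) Draw $n+1$ samples. For every round, give each sample an independent uniform priority, and select the eligible sample of lowest priority in each label. This implements random selection. Using the same priorities, run the algorithm on all the samples, and also on the samples other than $x_i$. Let $U^{(i)}$ be the output of the latter run. Then $(n+1)\,\mathbb E\,L(g_n)$ is the expected number of indices $i$ for which $U^{(i)}$ misclassifies $x_i$.

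If all labels agree, there are no such indices. Otherwise, fix a closest heterogeneous pair, and let $I$ be the set of misclassified indices outside this pair. It suffices to show that $|I|\le M$.

Let $i\in I$. Deleting $x_i$ does not change the least heterogeneous distance, so both runs use the same test. They therefore agree until the round in which the full run selects $x_i$. This round exists: otherwise the full run would end with $U^{(i)}$, which would absorb $x_i$ and classify it correctly. In particular, all prototypes from earlier rounds belong to $U^{(i)}$.

Since $x_i$ is misclassified, one of its nearest members in $U^{(i)}$ is heterogeneous. Hence *every* member of $U^{(i)}$ is at least $\delta$ from $x_i$. So two samples indexed by $I$ are at least $\delta$ apart if they are selected in different rounds. If they are selected in the same round, they are heterogeneous, and the same conclusion holds. Thus $|I|\le M$.

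(b) This is the standard minimax argument (Devroye et al. [15], chapter 14). Give independent fair binary labels to $M$ points with mutual distances at least $\delta$. Put mass $1/(n+1)$ on each of $\min\{M-1,n\}$ of them, and the remaining mass on another. Each of the former is unobserved with probability $(n/(n+1))^n\ge1/e$, and is then misclassified with probability at least $1/2$. Some labeling attains at least the average error. ∎

By Markov's inequality, part (a) implies the consistency theorem of [2]. For $M\ge2$, the two parts show that the worst-case expected error of GCNN has order $\min\{1,M/n\}$ for every $\rho$, and that no rule has a better order.

In the experiments of [2], accuracy improves as $\rho$ grows from $0$, the case that [2] identifies with CNN. This observation cannot be made into a general guarantee.

**Proposition 1.** *For every $0<\rho<1$ and $n\ge2$, there is a linearly separable distribution on finitely many points of Euclidean $\mathbb R^{n+1}$ for which GCNN with random selection has expected error at most $2/n$ with parameter $0$, but at least $1/(2e)$ with parameter $\rho$.*

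*Proof.* Put $a=1/\rho>1$, and let $e_0,\dots,e_n$ be an orthonormal basis. Use the uniform distribution on the $2n$ points $\frac{a}{\sqrt2}e_i\pm\frac12e_0$, $1\le i\le n$, labeled by the sign. The two points with the same $i$ form a *pair* and are at distance 1. Points of different pairs are at distance $a$ if they are homogeneous, and $\sqrt{a^2+1}$ otherwise.

With parameter 0, suppose that both labels are observed. Every point outside the pairs of the two initial prototypes is absorbed throughout the run. Only the partners of these two prototypes can be misclassified, and their total mass is $1/n$. The event that only one label is observed adds $2^{-n}\le1/n$ to the expected error.

With parameter $\rho$, we have $\sqrt{a^2+1}-a<\rho\le\rho\delta_n$ whenever both labels are observed, so every distinct observed point becomes a prototype. An unobserved point is then misclassified if its partner is observed. The same is true when only one label is observed. By the mean value theorem, the expected error is at least

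$$\Big(1-\frac1{2n}\Big)^n-\Big(1-\frac1n\Big)^n\ge\frac12\Big(1-\frac1n\Big)^{n-1}\ge\frac1{2e}.\qquad∎$$

## 6. Conclusion

In fixed dimension $d\ge2$, the prototype bound of Chou et al. can be improved by exactly one power of $1-\rho$. For $0<\rho<1$ and $R\ge2$, GCNN is then worst-case optimal, up to a factor depending only on $d$, among all methods that meet its criterion. Neither a better selection rule nor clustering can lower its order of storage. In Euclidean space, changing the criterion can: the bisector test gives the same protection and halves the exponent.

Two limitations remain. Our upper and lower bounds differ by factors exponential in $d$, and a direct implementation of the bisector test examines pairs of prototypes rather than single ones. Whether BCNN is preferable on practical datasets is a question for experiments, which we have not conducted.
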